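# A Short Proof of Network Recovery Consistency for Non-Stationary Multivariate Point Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gao, Zhang, and Zhou proved that penalized M-estimation is root-$T$ consistent and recovers the signed network of a multivariate point process whose log-intensities depend on recent event counts. Their proof uses the distribution of an auxiliary marked point process, a decomposition into independent cycles, and the limit of the Hessian of the loss. This paper gives a self-contained proof that needs none of these. Whatever the past, the next lag window has a fixed positive chance of being empty, and of containing events from one prescribed node only. The time spent in these few states makes the loss strongly convex near the true parameter, and the rest is deterministic. The proof also gives uniqueness of the estimator and weakens a condition on the penalty weights. Cyclicity and convergence of the Hessian, although no longer needed, are recovered by a separate short argument.**

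***Index Terms*—Conditional intensity function, consistency, M-estimation, network structure, occupation time, small-ball condition.**

## I. Introduction

Event times recorded at several interacting units, such as the spikes of a group of neurons, carry information about which units excite or inhibit which others. Gao, Zhang, and Zhou [1] model such data in continuous time. The log-intensity of each node is linear in transformed event counts of the other nodes over a lag window. Their main result ([1], Theorems 6 and 7 and Corollary 1) is that a weighted-$L_1$ penalized likelihood estimator, computed from a record of length $T$, has error $O_P(T^{-1/2})$ and finds every edge with its sign. Later work [2] studies estimation under an acyclicity constraint.

The main difficulty is to show that the loss has enough curvature when the data form one dependent, non-stationary trajectory. Two kinds of argument are available.

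(a) One can show that the empirical Hessian is close to a deterministic matrix, and then that this matrix is nonsingular. This approach is classical for stationary processes [3], and [1] follows it by cutting the trajectory into i.i.d. cycles. For Hawkes processes the first step uses Poisson embedding [4], renewal times [5], cluster representations [6], or coupling [7], [8]. These results do not contain the theorem of [1]. For example, [7] and [8] impose a contraction condition on the interactions, and [8] assumes a nonsingular Fisher information. Their tools could shorten the argument of [1], but one would still need a representation of the process, a limit theorem, and a proof of nonsingularity.

(b) One can bound the Hessian from below only, by conditioning on the past. The closest precedent is the work of Mark, Raskutti, and Willett [9], which builds on [10]. They treat saturated log-linear count models in discrete time through a lower bound on a conditional Gram matrix. The block martingale small-ball condition of Simchowitz *et al.* [11] expresses the same principle for linear systems.

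We apply principle (b) to the continuous-time model of [1]. The contributions are as follows.

(i) We reduce the curvature bound for a network of $V$ nodes to lower bounds on $V$ scalar occupation times. One differential inequality and Chebyshev's inequality supply these bounds. The representation and the limit theorem in (a) are no longer needed.

(ii) We prove the main result of [1] in a slightly stronger form, starting from the infinitesimal definition of intensity used there. No lemma of [1] and no theorem on point processes is assumed. The whole proof occupies Parts C–G of the Appendix, and Table I compares it with the original.

(iii) We separately recover cyclicity, asymptotic mean stationarity, and the limit of the Hessian ([1], Theorems 3, 4, and 5(ii)).

**TABLE I. Ingredients of the Two Proofs**

| Step | In [1] | Here |
|---|---|---|
| Gradient | Theorems 1, 2, 5(i); Lemmas 1–7, B.1–B.8 | Lemmas 1, 4 |
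| Curvature | Theorems 3, 4, 5(ii); Lemmas 8, B.11–B.17 | Lemmas 2, 3 |
| Estimator | Third-order expansion on shrinking balls | Convexity on a fixed ball |

Sections II and III describe the process and the model. Section IV states the probabilistic lemmas, Section V gives the statistical results, and Section VI concludes. Conditions and proofs are in the Appendix.

## II. The Multivariate Point Process

Let $\mathcal V=\{1,\dots,V\}$ be a fixed set of nodes. Node $i$ has event times $0<T_{i,1}<T_{i,2}<\cdots$, and $N_i(t)$ counts those not exceeding $t$. In particular, $N_i(t)=0$ for $t\le0$. Put $\boldsymbol N=(N_1,\dots,N_V)^\top$ and $\mathscr F_t=\sigma\{\boldsymbol N(s):s\le t\}$.

Define the event $D_i(t,\Delta)=\{N_i(t+\Delta)=N_i(t)+1\}$. As in [1], the *conditional intensity function* of node $i$ is

$$\lambda_i(t)=\lim_{\Delta\downarrow0}\Delta^{-1}\mathrm P\{D_i(t,\Delta)\mid\mathscr F_t\}\quad\text{a.s.}\tag{1}$$

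For distinct nodes $i$ and $j$ we require

$$\lim_{\Delta\downarrow0}\Delta^{-1}\mathrm P\{D_i(t,\Delta)\cap D_j(t,\Delta)\mid\mathscr F_t\}=0\quad\text{a.s.}\tag{2}$$

The orthogonality condition of [1] makes this probability of order $\Delta^2$, so it implies (2).

## III. Statistical Model With Network Structure

Fix a lag $\phi>0$. The *window state* is the vector of recent counts

$$\boldsymbol n(t)=\boldsymbol N(t)-\boldsymbol N(t-\phi)\in\mathbb N_0^V .$$

Let $g:[0,\infty)\to[0,C_0]$ be a shape function with $g(0)=0$. The model of [1] is

$$\lambda_i(t)=\exp\Big\{\beta^*_{0;i}+\sum_{j\ne i}\beta^*_{j,i}\,g\big(n_j(t)/\phi\big)\Big\}=\exp\{\boldsymbol z_i(t)^\top\boldsymbol\beta_i^*\}.\tag{3}$$

Here $\boldsymbol z_i(t)\in\mathbb R^V$ has entries $1$ and $g(n_j(t)/\phi)$, $j\ne i$. The parents of node $i$ form the set $\mathrm{Pa}^*(i)=\{j\ne i:\beta^*_{j,i}\ne0\}$. The excitatory and inhibitory edge sets are

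$$\mathcal E^*_+=\{(j,i):\beta^*_{j,i}>0\},\qquad \mathcal E^*_-=\{(j,i):\beta^*_{j,i}<0\}.$$

Since $g$ is bounded, there are constants $K,a,b\in(0,\infty)$ such that, for every node and every value of the window state,

$$\|\boldsymbol z_i(t)\|\le K,\qquad a\le\lambda_i(t)\le b.\tag{4}$$

## IV. Properties of the Intensity Model

This section uses model (3) only through the bounds $a\le\lambda_i(t)\le b$.

### A. Compensation Formula

The first lemma converts (1) into an integral identity. Results of this kind are classical [12], [13], and we include a direct proof.

*Lemma 1 (Compensation Formula):* Assume conditions C1–C4 in the Appendix. Almost surely, no two nodes share an event time. If $H$ is predictable and $\mathrm E\int_0^\infty|H(t)|\,dt<\infty$, then

$$\mathrm E\int_0^\infty H(t)\,dN_i(t)=\mathrm E\int_0^\infty H(t)\lambda_i(t)\,dt .\tag{5}$$

In particular, $\mathrm EN_i(T)\le bT$.

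### B. Occupation Times of Window States

For $\boldsymbol v\in\mathbb N_0^V$, write $|\boldsymbol v|=\sum_jv_j$ and set

$$p_{\boldsymbol v}=e^{-Vb\phi}\frac{(a\phi)^{|\boldsymbol v|}}{|\boldsymbol v|!},\qquad \Pi_T(\boldsymbol v)=\frac1T\int_0^T\mathrm I\{\boldsymbol n(t)=\boldsymbol v\}\,dt .$$

*Lemma 2 (Reaching a State From Any Past):* Under C1–C4, for every $s\ge0$ and $\boldsymbol v\in\mathbb N_0^V$,

$$\mathrm P\{\boldsymbol n(s+\phi)=\boldsymbol v\mid\mathscr F_s\}\ge p_{\boldsymbol v}\quad\text{a.s.}$$

*Lemma 3 (Lower Bound for Occupation Times):* Under C1–C4, for every $T\ge2\phi$ and $\boldsymbol v\in\mathbb N_0^V$,

$$\mathrm P\{\Pi_T(\boldsymbol v)<p_{\boldsymbol v}/8\}\le\frac{4\phi}{p_{\boldsymbol v}^2\,T}.$$

*Remark 1:* Lemma 2 is a comparison with Poisson probabilities. A comparison of this type is used in [6] to bound an expected Gram matrix. The passage from Lemma 2 to Lemma 3 is an elementary case of the small-ball principle of [11].

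## V. Parameter Estimation via Penalized M-Estimation

### A. Loss Function

The normalized negative log-likelihood of node $i$ is

$$\mathcal L_{i,T}(\boldsymbol\beta)=\frac1T\int_0^T\Big[e^{\boldsymbol z_i(t)^\top\boldsymbol\beta}\,dt-\boldsymbol z_i(t-)^\top\boldsymbol\beta\,dN_i(t)\Big].$$

It is convex, because

$$\boldsymbol u^\top\nabla^2\mathcal L_{i,T}(\boldsymbol\beta)\,\boldsymbol u=\frac1T\int_0^T\{\boldsymbol z_i(t)^\top\boldsymbol u\}^2e^{\boldsymbol z_i(t)^\top\boldsymbol\beta}\,dt .\tag{6}$$

The usual isometry for counting processes [12] controls its gradient.

*Lemma 4 (Gradient at the True Parameter):* Under C1–C4,

$$\mathrm E\|\nabla\mathcal L_{i,T}(\boldsymbol\beta_i^*)\|^2\le K^2b/T.$$

### B. Penalized Estimator

Given weights $w_{j,i,T}\ge0$, which may depend on the data, the estimator minimizes

$$Q_{i,T}(\boldsymbol\beta)=\mathcal L_{i,T}(\boldsymbol\beta)+\sum_{j\ne i}w_{j,i,T}|\beta_j|$$

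over $\boldsymbol\beta=(\beta_0,(\beta_j)_{j\ne i})\in\mathbb R^V$. Replacing $\beta^*_{j,i}$ by its estimate $\widehat\beta_{j,i}$ in $\mathcal E^*_\pm$ gives the estimated edge sets $\widehat{\mathcal E}_\pm$.

### C. Asymptotic Results for Structure Learning

We use two conditions on the weights, with the conventions $\max\varnothing=0$ and $\min\varnothing=\infty$:

$$\max_{j\in\mathrm{Pa}^*(i)}w_{j,i,T}=O_P(T^{-1/2}),\tag{7}$$

$$\min_{j\notin\mathrm{Pa}^*(i)\cup\{i\}}\sqrt T\,w_{j,i,T}\xrightarrow{\ P\ }\infty .\tag{8}$$

*Theorem 1 (Consistency, Sparsistency, and Network Recovery):* Assume C1–C4, and let $T\to\infty$.

(i) Suppose (7) holds. With probability tending to one, $Q_{i,T}$ has exactly one local minimizer $\widehat{\boldsymbol\beta}_i$, and it is the global minimizer. Moreover,

$$\|\widehat{\boldsymbol\beta}_i-\boldsymbol\beta_i^*\|=O_P(T^{-1/2}).$$

(ii) If (7) and (8) hold, then

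$$\mathrm P\big\{\widehat\beta_{j,i}=0\text{ for all }j\notin\mathrm{Pa}^*(i)\cup\{i\}\big\}\to1.$$

(iii) If (7) and (8) hold for every $i$, then $\mathrm P(\widehat{\mathcal E}_+=\mathcal E^*_+,\ \widehat{\mathcal E}_-=\mathcal E^*_-)\to1$.

*Remark 2:* Parts (i), (ii), and (iii) contain Theorem 6, Theorem 7, and Corollary 1 of [1], respectively. For the last two, [1] requires $o_P(T^{-1/2})$ in (7). It also assumes a nonempty network, which is not needed here.

*Remark 3:* The proof of (i) and (ii) uses model (3) at node $i$ alone. The other nodes may have any adapted, right-continuous intensities in $[a,b]$ that satisfy C2 and C3. Drifting baselines and unbounded memory are allowed at those nodes, so the proof makes no implicit use of stationarity or regeneration.

### D. Cyclicity and Long-Run Limits

The next result plays no part in the proof of Theorem 1. It shows that the limit theorems of [1] also follow quickly from Lemmas 1–4. Following [1], define the recurrence times

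$$R_0=0,\qquad R_\ell=\inf\{t\ge R_{\ell-1}+\phi:\boldsymbol n(t)=\boldsymbol 0\}.$$

The $\ell$th *cycle* consists of the length $R_\ell-R_{\ell-1}$ and the events in $(R_{\ell-1},R_\ell]$, timed from $R_{\ell-1}$.

*Theorem 2 (Cyclicity and Long-Run Limits):* Assume C1–C4.

(i) Each $R_\ell$ is finite a.s. The process $\boldsymbol N(R_\ell+\cdot)-\boldsymbol N(R_\ell)$, which determines the intensities after $R_\ell$, is independent of $\mathscr F_{R_\ell}$ and has the law of $\boldsymbol N$. The cycles are i.i.d., and $\mathrm P(R_1>k\phi)\le(1-p_{\boldsymbol0})^k$ for integers $k\ge1$.

(ii) There is a probability distribution $\pi$ on $\mathbb N_0^V$, positive at every state, such that for each bounded $f$,

$$\frac1T\int_0^Tf(\boldsymbol n(t))\,dt\to\sum_{\boldsymbol v}f(\boldsymbol v)\pi(\boldsymbol v)\quad\text{a.s.}$$

(iii) In probability, $\boldsymbol N(T)/T$ converges to a constant vector with positive entries, and $\nabla^2\mathcal L_{i,T}(\boldsymbol\beta_i^*)$ converges to a constant positive definite matrix with positive entries.

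## VI. Discussion

The proof shows why the network can be learned. Periods with an empty window identify the baseline of node $i$. Periods in which only node $j$ has recently fired then identify $\beta^*_{j,i}$. The bounds (4) force both kinds of period to fill a positive fraction of the record, and it does not matter whether these fractions converge.

The constants $p_{\boldsymbol v}$ decay exponentially in $V$. The argument therefore suits the setting of [1], where $V$ is fixed. It gives no useful rates for large networks and does not cover unbounded $g$.

## Appendix: Proofs of Main Results

### A. Notation

We write $\mathrm I$ for an indicator, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $\boldsymbol e_j$ for the $j$th unit vector. Integrals $\int_s^t$ are over $(s,t]$. A process is *predictable* if it is measurable for the $\sigma$-field generated by the left-continuous adapted processes. A step process and its left limits differ at only countably many times, so they can be interchanged in $dt$-integrals.

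### B. Conditions

C1. $V$ is fixed. Each node has strictly increasing positive event times, finitely many in any bounded interval.

C2. Relations (1)–(3) hold for every $t\ge0$.

C3. There are $\Delta_0>0$ and an integrable $Z$ such that $\Delta^{-1}\mathrm P\{D_i(t,\Delta)\mid\mathscr F_t\}\le Z$ a.s., for all $i$, $t\ge0$, and $0<\Delta<\Delta_0$.

C4. $0\le g\le C_0$, $g(0)=0$, and $\gamma:=g(m/\phi)>0$ for some integer $m\ge1$.

These follow from the assumptions of [1]. C1 is condition A1 there, together with the finiteness of counts that is needed to write down (3). C2 follows from the definition of the model, A3, and A6, and C3 follows from A4.

C4 holds for any increasing $g$ as in A5, except $g\equiv0$. That case must be excluded, since the intensities would not depend on the network. The proof of Lemma B.17 in [1] uses C4 with $m=1$.

### C. Proof of Lemma 1

Fix $T$, let $H$ be bounded, adapted, and left-continuous, and put

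$$J_\Delta(H)=\frac1\Delta\int_0^TH(t)\,\mathrm I\{D_i(t,\Delta)\}\,dt .$$

Condition the integrand on $\mathscr F_t$. By (1), C3, and dominated convergence,

$$\mathrm EJ_\Delta(H)\to\mathrm E\int_0^TH(t)\lambda_i(t)\,dt\quad\text{as }\Delta\downarrow0 .$$

On each path and for small $\Delta$, the times $t\in[0,T]$ at which $D_i(t,\Delta)$ occurs form the disjoint intervals $[T_{i,\ell}-\Delta,T_{i,\ell})$ with $T_{i,\ell}\le T$. Left-continuity therefore gives $J_\Delta(H)\to\int_0^TH\,dN_i$.

Fatou's lemma with $H=1$ now yields $\mathrm EN_i(T)\le bT$ for every $T$. Since $|J_\Delta(H)|\le\|H\|_\infty N_i(T+1)$ for $\Delta\le1$, dominated convergence proves (5) on $(0,T]$. The monotone class theorem extends this identity to bounded predictable $H$. Monotone convergence, applied to the positive and negative parts of $H$, gives the general case.

Finally, repeat the Fatou step with $D_i\cap D_j$ in place of $D_i$. By (2), the expected number of event times shared by $i$ and $j$ is zero. □

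### D. Proof of Lemma 2

Fix $A\in\mathscr F_s$. For $t\ge s$ let $U_{\boldsymbol v}(t)=\mathrm I(A)\,\mathrm I\{\boldsymbol N(t)-\boldsymbol N(s)=\boldsymbol v\}$, which is zero if $\boldsymbol v$ has a negative entry. Events occur one at a time, so

$$U_{\boldsymbol v}(t)=U_{\boldsymbol v}(s)+\sum_j\int_s^t\{U_{\boldsymbol v-\boldsymbol e_j}(r-)-U_{\boldsymbol v}(r-)\}\,dN_j(r).$$

By (5) and (4), the function $q_{\boldsymbol v}(h)=\mathrm EU_{\boldsymbol v}(s+h)$ is absolutely continuous, and $q_{\boldsymbol v}'\ge a\sum_jq_{\boldsymbol v-\boldsymbol e_j}-Vb\,q_{\boldsymbol v}$ almost everywhere. Equivalently,

$$\{e^{Vbh}q_{\boldsymbol v}(h)\}'\ge a\sum_je^{Vbh}q_{\boldsymbol v-\boldsymbol e_j}(h).$$

For $\boldsymbol v=\boldsymbol0$ this gives $e^{Vbh}q_{\boldsymbol0}(h)\ge q_{\boldsymbol 0}(0)=\mathrm P(A)$. For $\boldsymbol v\ne\boldsymbol0$, keep one term with $v_j\ge1$ and integrate. Induction on $|\boldsymbol v|$ gives

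$$e^{Vbh}q_{\boldsymbol v}(h)\ge\mathrm P(A)\,(ah)^{|\boldsymbol v|}/|\boldsymbol v|!\,.$$

At $h=\phi$ this reads $\mathrm P(A\cap\{\boldsymbol n(s+\phi)=\boldsymbol v\})\ge p_{\boldsymbol v}\mathrm P(A)$. □

### E. Proof of Lemma 3

Let $\kappa=\lfloor T/(2\phi)\rfloor\ge T/(4\phi)$, and define

$$Y_k=\frac1\phi\int_{(2k-1)\phi}^{2k\phi}\mathrm I\{\boldsymbol n(t)=\boldsymbol v\}\,dt\in[0,1],\qquad k=1,\dots,\kappa .$$

Each $Y_k$ is $\mathscr F_{2k\phi}$-measurable. On its range of integration $t-\phi\ge(2k-2)\phi$, so Lemma 2 gives $\mathrm E(Y_k\mid\mathscr F_{(2k-2)\phi})\ge p_{\boldsymbol v}$.

The martingale differences $Y_k-\mathrm E(Y_k\mid\mathscr F_{(2k-2)\phi})$ are uncorrelated and have variance at most $1/4$. By Chebyshev's inequality,

$$\mathrm P\Big(\sum_{k=1}^\kappa Y_k<\frac{\kappa p_{\boldsymbol v}}2\Big)\le\frac1{\kappa p_{\boldsymbol v}^2}\le\frac{4\phi}{p_{\boldsymbol v}^2T}.$$

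Outside this event, $\Pi_T(\boldsymbol v)\ge\phi\kappa p_{\boldsymbol v}/(2T)\ge p_{\boldsymbol v}/8$. □

### F. Proof of Lemma 4

Put $\boldsymbol S(t)=\int_0^t\boldsymbol z_i(r-)\{dN_i(r)-\lambda_i(r)\,dr\}$, so that $\nabla\mathcal L_{i,T}(\boldsymbol\beta_i^*)=-\boldsymbol S(T)/T$. Differentiating $\|\boldsymbol S\|^2$ between events and adding its jumps gives

$$\|\boldsymbol S(T)\|^2=2\int_0^T\boldsymbol S(t-)^\top\boldsymbol z_i(t-)\{dN_i(t)-\lambda_i(t)\,dt\}+\int_0^T\|\boldsymbol z_i(t-)\|^2\,dN_i(t).$$

The process $\boldsymbol S(t-)^\top\boldsymbol z_i(t-)$ is predictable, and on $(0,T]$ its absolute value is at most the integrable variable $K^2\{N_i(T)+bT\}$. By Lemma 1, the first term has mean zero and the second has mean at most $K^2bT$. □

### G. Proof of Theorem 1

Fix $i$, and drop the subscripts $i$ and $T$ from $\mathcal L$, $Q$, $\boldsymbol z$, $\boldsymbol\beta$, and $w$.

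*1) Curvature.* Consider the $V$ states $\boldsymbol0$ and $m\boldsymbol e_j$, $j\ne i$. Let $\rho$ be the least value of $p_{\boldsymbol v}/8$ among them. Let $G_T$ be the event that $\Pi_T(\boldsymbol v)\ge\rho$ for all of them. By Lemma 3, $\mathrm P(G_T)\to1$.

The quantity $\boldsymbol z(t)^\top\boldsymbol u$ equals $u_0$ in state $\boldsymbol0$ and $u_0+\gamma u_j$ in state $m\boldsymbol e_j$. If $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le1$, then (4) gives $ae^{-K}\le e^{\boldsymbol z(t)^\top\boldsymbol\beta}\le be^K$. Hence, by (6), on $G_T$,

$$\boldsymbol u^\top\nabla^2\mathcal L(\boldsymbol\beta)\boldsymbol u\ge ae^{-K}\rho\Big\{u_0^2+\sum_{j\ne i}(u_0+\gamma u_j)^2\Big\}.$$

The quadratic form in braces vanishes only at $\boldsymbol u=\boldsymbol0$. Thus there is a constant $\mu>0$ such that on $G_T$, with $M=bK^2e^K$,

$$\mu\|\boldsymbol u\|^2\le\boldsymbol u^\top\nabla^2\mathcal L(\boldsymbol\beta)\boldsymbol u\le M\|\boldsymbol u\|^2\quad\text{whenever }\|\boldsymbol\beta-\boldsymbol\beta^*\|\le1.\tag{9}$$

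*2) Proof of Part (i).* By Lemma 4 and (7),

$$\delta_T:=\|\nabla\mathcal L(\boldsymbol\beta^*)\|+\sum_{j\in\mathrm{Pa}^*(i)}w_j=O_P(T^{-1/2}).$$

From now on we work on $G_T\cap\{2\delta_T<\mu\}$, whose probability tends to one. The penalty terms of non-parents are nonnegative and vanish at $\boldsymbol\beta^*$. Taylor's formula, (9), and the triangle inequality therefore give

$$Q(\boldsymbol\beta^*+\boldsymbol u)-Q(\boldsymbol\beta^*)\ge\frac\mu2\|\boldsymbol u\|^2-\delta_T\|\boldsymbol u\|,\qquad\|\boldsymbol u\|\le1.\tag{10}$$

The left side is thus positive for $\|\boldsymbol u\|=1$, and by convexity for all $\|\boldsymbol u\|\ge1$. So $Q$ attains its minimum, and does so only in the open unit ball around $\boldsymbol\beta^*$. By (9), $Q$ is strictly convex there, so the minimizer $\widehat{\boldsymbol\beta}$ is unique. It is also the only local minimizer, because $Q$ is convex.

Since $Q(\widehat{\boldsymbol\beta})\le Q(\boldsymbol\beta^*)$, inequality (10) yields

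$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le2\delta_T/\mu=O_P(T^{-1/2}).\tag{11}$$

*3) Proof of Part (ii).* If $\widehat\beta_j\ne0$ for a node $j\ne i$, then $\partial Q/\partial\beta_j$ exists and vanishes at $\widehat{\boldsymbol\beta}$. By (9) and (11), this forces

$$w_j=\Big|\frac{\partial\mathcal L}{\partial\beta_j}(\widehat{\boldsymbol\beta})\Big|\le\|\nabla\mathcal L(\boldsymbol\beta^*)\|+M\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le\Big(1+\frac{2M}\mu\Big)\delta_T .$$

The right side is $O_P(T^{-1/2})$. By (8), with probability tending to one, no non-parent $j$ satisfies this inequality.

*4) Proof of Part (iii).* With probability tending to one, (11) gives each nonzero coefficient its correct sign, and part (ii) sets the other connection coefficients to zero. A union bound over the $V$ nodes finishes the proof. □

### H. Proof of Theorem 2

*1) Proof of Part (i).* We use a direct version of the fact that intensities determine the law of a point process [14].

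Let $R$ be an a.s. finite stopping time with $\boldsymbol n(R)=\boldsymbol0$, and let $A\in\mathscr F_R$. Let $\xi^R_t$ be the ordered list of pairs (time since $R$, node) for the events in $(R,R+t]$. The window at $R$ is empty, so (3) gives $\lambda_j(R+s)=\Lambda_j(s,\xi^R_s)$. Here $\Lambda_j$ is a measurable function with values in $[a,b]$. It is the same for all such $R$, including $R=0$.

For a bounded measurable function $F$ of lists, define

$$F_j(s,\xi)=F(\xi\oplus(s,j))-F(\xi),\qquad \mathcal A_sF(\xi)=\sum_j\Lambda_j(s,\xi)F_j(s,\xi),$$

where $\oplus$ appends a pair. Telescoping over events gives

$$\mathrm I(A)\{F(\xi^R_t)-F(\varnothing)\}=\sum_j\int_0^\infty\mathrm I(A)\,\mathrm I(R<r\le R+t)\,F_j\big(r-R,\xi^R_{(r-R)-}\big)\,dN_j(r).$$

Each integrand is a measurable function of left-continuous adapted processes, so it is predictable. By Lemma 1,

$$\mathrm E\{\mathrm I(A)F(\xi^R_t)\}=\mathrm P(A)F(\varnothing)+\int_0^t\mathrm E\{\mathrm I(A)\,\mathcal A_sF(\xi^R_s)\}\,ds .$$

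Hence $\nu_t(F)=\mathrm E\{\mathrm I(A)F(\xi^R_t)\}-\mathrm P(A)\,\mathrm EF(\xi^0_t)$ satisfies $\nu_t(F)=\int_0^t\nu_s(\mathcal A_sF)\,ds$. Since $\|\mathcal A_sF\|_\infty\le2Vb\|F\|_\infty$, induction gives

$$|\nu_t(F)|\le2\|F\|_\infty(2Vbt)^k/k!\quad\text{for every }k\ge0 .$$

Thus $\nu_t=0$ for all $t$. The process shifted by $R$ is therefore independent of $\mathscr F_R$ and distributed as $\boldsymbol N$.

The process $\boldsymbol n$ is a right-continuous step function, so $\boldsymbol n(R_\ell)=\boldsymbol0$ whenever $R_\ell<\infty$. For the same reason, $\{R_\ell\le t\}$ is the union of the events $\{R_{\ell-1}+\phi\le r,\ \boldsymbol n(r)=\boldsymbol0\}$ over $r=t$ and rational $r\in[0,t)$. By induction, each $R_\ell$ is a stopping time.

If $R_1>k\phi$, then $\boldsymbol n(\phi),\dots,\boldsymbol n(k\phi)$ are all nonzero. Applying Lemma 2 $k$ times bounds the probability of this by $(1-p_{\boldsymbol0})^k$.

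Cycle $\ell+1$ is the first cycle of the process shifted by $R_\ell$, and the earlier cycles are $\mathscr F_{R_\ell}$-measurable. Induction with $R=R_\ell$ shows that all $R_\ell$ are a.s. finite and that the cycles are i.i.d.

*2) Proof of Part (ii).* By part (i), $\phi\le\mathrm ER_1<\infty$. Set

$$\pi(\boldsymbol v)=\frac1{\mathrm ER_1}\,\mathrm E\int_0^{R_1}\mathrm I\{\boldsymbol n(t)=\boldsymbol v\}\,dt .$$

The strong law of large numbers for the cycles gives the stated limit along $T=R_\ell$. It also gives $R_{\ell+1}/R_\ell\to1$ a.s. Since $f$ is bounded, the limit holds as $T\to\infty$ through all real values. Lemma 3 shows that $\pi(\boldsymbol v)\ge p_{\boldsymbol v}/8$.

*3) Proof of Part (iii).* Lemma 4, applied to the intercept coordinate, gives $N_i(T)/T-T^{-1}\int_0^T\lambda_i(t)\,dt\to0$ in probability. By part (ii), the average of $\lambda_i$ converges to a constant in $[a,b]$.

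Each entry of $\nabla^2\mathcal L_{i,T}(\boldsymbol\beta_i^*)$ is the time average of a bounded nonnegative function of $\boldsymbol n(t)$ that is positive at $(m,\dots,m)$. By part (ii), it has a positive constant limit. The limiting matrix is positive definite by (9). □
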